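\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\Wb{\mathbf{W}}\def\Db{\mathbf{D}}\def\Eb{\mathbf{E}}
\def\Gb{\mathbf{G}}\def\Ub{\mathbf{U}}\def\bDelta{\boldsymbol{\Delta}}
\def\xb{\mathbf{x}}\def\hb{\mathbf{h}}\def\zb{\mathbf{z}}\def\gb{\mathbf{g}}
\def\ub{\mathbf{u}}\def\vb{\mathbf{v}}\def\wb{\mathbf{w}}
\def\cO{\mathcal{O}}\def\cB{\mathcal{B}}\def\cD{\mathcal{D}}
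\def\cF{\mathcal{F}}\def\cS{\mathcal{S}}\def\cV{\mathcal{V}}
\def\ind{\mathbf{1}}\def\poly{\mathrm{poly}}
\def\la{\langle}\def\ra{\rangle}

\title{A Simple Proof of the Generalization Bound of SGD\\
for Wide and Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Cao and Gu (2019), which bounds the test error of a wide and deep ReLU network trained by stochastic gradient descent (SGD) in terms of the best training loss of a neural tangent random feature model. Its proof rests on a long perturbation analysis of products of random matrices, which keeps the required width polynomial in the depth. We replace this analysis by one construction: we give each hidden layer an \textit{adapted norm}, in which the layer is almost non-expansive and a small number of activation flips is a small perturbation. Errors can then be propagated one layer at a time. The resulting proof is short, and imports only Hoeffding's inequality and the standard bound on the singular values of a Gaussian matrix. It gives the full theorem, and lowers the dependence of the width on the sample size $n$ from $n^7$ to $n^4$.
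\end{abstract}

\section{Introduction}

Neural networks with many more parameters than training examples often predict well on new data. For very wide networks there is an explanation: training stays close to the random initialization, where the network behaves like its first-order expansion in the weights \citep{jacot}. \citet{caogu} turned this into a finite-width guarantee for ReLU networks of any depth $L$. They proved that $n$ steps of SGD compete, up to an error of order $LR/\sqrt n$, with every \textit{neural tangent random feature} (NTRF) model of radius $R$, at a width polynomial in $n$, $R$ and $L$.

The hard part of this theorem is to show that the gradient of the network barely changes near initialization. The obvious induction over the layers loses a factor exponential in $L$, for two reasons:
\begin{itemize}[leftmargin=*]
\item A hidden layer nearly preserves the length of any fixed vector, but its Jacobian has spectral norm close to $1+\sqrt2$.
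\item Flipping a single activation changes this Jacobian by a constant in spectral norm.
\end{itemize}

Earlier work overcomes these obstacles by estimating products of many layers at once. \citet{als} and \citet{zou} bounded such products at initialization, and then developed perturbation bounds for the forward pass, for the intermediate products and for the backward pass. \citet{caogu} derived their theorem from the bounds of \citet{als}. \citet{chen} reached polylogarithmic width with a different step size, using the linearization lemma of \citet{caogu}. More recently, \citet{li} sharpened the depth dependence of the linearization error, and \citet{zhou} made the forward and backward estimates uniform over all inputs. Short arguments are available for two-layer networks \citep{jt,jlt}, where neither obstacle arises.

In this paper we keep the obvious induction and change the norm. Both obstacles then disappear. Our contributions are the following:
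\begin{itemize}[leftmargin=*]
\item For a small parameter $\alpha$, we construct norms in which the Jacobian of each layer has operator norm at most $1+\alpha$, and in which a few activation flips together with a small change of the weights alter it by at most $2\alpha$. The construction is a union bound over subspaces, carried out for one Gaussian matrix at a time.
\item We deduce gradient stability by a short deterministic argument, and obtain a self-contained proof of Theorem~3.3 of \citet{caogu}. The width it needs is $\tilde\cO(L^{14}(1+R)^8n^4)$.
\end{itemize}
Several ingredients come from earlier work, in particular the use of sparse vectors and coordinate blocks \citep{als} and the multiplicative treatment of the loss \citep{jlt}. Appendix~\ref{sec:comparison} gives the attributions and compares the proofs.

\medskip
\noindent\textbf{Notation} We write $[m]=\{1,\ldots,m\}$. The Euclidean and spectral norms are both denoted by $\|\cdot\|_2$, and the Frobenius norm by $\|\cdot\|_F$. A tuple of matrices is treated as one long vector in $\la\cdot,\cdot\ra$ and $\|\cdot\|_F$. For $S\subseteq[m]$, $\vb_S$ is the restriction of $\vb$ to the coordinates in $S$. A vector is $s$-sparse if it has at most $s$ non-zero entries. Logarithms are natural, $\cO(\cdot)$ hides absolute constants, and $\tilde\cO(\cdot)$ also hides logarithmic factors.

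\section{Problem Setup}

We work in the setting of \citet{caogu}. A network of depth $L\ge2$ and width $m$ has weights $\Wb=(\Wb_1,\ldots,\Wb_L)$, where $\Wb_1\in\RR^{m\times d}$, $\Wb_L\in\RR^{1\times m}$, and the other matrices are $m\times m$. With $\sigma(z)=\max\{z,0\}$ acting entrywise, it computes
\[
\hb_0=\xb,\qquad \zb_l=\Wb_l\hb_{l-1},\quad \hb_l=\sigma(\zb_l)\quad(l\in[L-1]),\qquad
f_\Wb(\xb)=\sqrt m\,\Wb_L\hb_{L-1}.
\]
Let $\Db_l$ be the diagonal matrix with entries $\ind\{z_{l,j}>0\}$, so that $\hb_l=\Db_l\Wb_l\hb_{l-1}$. Gradients are given by the chain rule with $\sigma'(0)=0$. That is, $\nabla_{\Wb_L}f_\Wb(\xb)=\sqrt m\,\hb_{L-1}^\top$, and for $l\in[L-1]$,
\begin{equation}\label{eq:gradient}
\la\nabla_{\Wb_l}f_\Wb(\xb),\Ub\ra
=\sqrt m\,\Wb_L(\Db_{L-1}\Wb_{L-1})\cdots(\Db_{l+1}\Wb_{l+1})\,\Db_l\Ub\hb_{l-1}.
\end{equation}

The examples $(\xb_i,y_i)\in\RR^d\times\{\pm1\}$ are drawn i.i.d.\ from a distribution $\cD$, independently of the initialization. The loss on the $i$-th example is $L_i(\Wb)=\ell[y_if_\Wb(\xb_i)]$, where $\ell(z)=\log(1+e^{-z})$. The network is trained by Algorithm~\ref{alg:sgd}, and its test error is $L_\cD^{0-1}(\Wb)=\PP_{(\xb,y)\sim\cD}[yf_\Wb(\xb)<0]$.

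\begin{algorithm}[H]
\caption{One-pass SGD from Gaussian initialization}\label{alg:sgd}
\begin{algorithmic}
\STATE \textbf{Input:} Sample size $n$ and step size $\eta$.
\STATE Sample $\Wb^{(1)}$ with independent entries: $N(0,2/m)$ in layers $l<L$, and $N(0,1/m)$ in layer $L$.
\FOR{$i=1,\ldots,n$}
\STATE $\Wb^{(i+1)}=\Wb^{(i)}-\eta\nabla L_i(\Wb^{(i)})$.
\ENDFOR
\STATE \textbf{Output:} $\hat\Wb=\Wb^{(i)}$ for a uniformly random $i\in[n]$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}

The assumption on the data and the reference class are those of \citet{caogu}.

\begin{assumption}\label{ass:unit}
Every $(\xb,y)$ in the support of $\cD$ has $\|\xb\|_2=1$.
\end{assumption}

Write $\cB(\Wb,\omega)=\{\Wb':\max_{l}\|\Wb_l'-\Wb_l\|_F\le\omega\}$.

\begin{definition}[Neural Tangent Random Feature]
The NTRF class of radius $R>0$ is
\[
\cF(\Wb^{(1)},R)=\big\{f_{\Wb^{(1)}}(\cdot)+\la\nabla f_{\Wb^{(1)}}(\cdot),\Wb^*-\Wb^{(1)}\ra:\ \Wb^*\in\cB(\Wb^{(1)},Rm^{-1/2})\big\}.
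\]
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{ass:unit} hold, let $R>0$, $\delta\in(0,1)$ and $\kappa\in(0,1/60]$, and suppose that $m\ge3$ satisfies
\begin{equation}\label{eq:width}
m\ge C\,L^{14}(1+R)^8\,n^4\log^3m .
\end{equation}
Run Algorithm~\ref{alg:sgd} with $\eta=\kappa R/(m\sqrt n)$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\EE\big[L_\cD^{0-1}(\hat\Wb)\big]\le
\inf_{f\in\cF(\Wb^{(1)},R)}\Bigg\{\frac4n\sum_{i=1}^n\ell[y_if(\xb_i)]\Bigg\}
+\frac2\kappa\cdot\frac{LR}{\sqrt n}+\sqrt{\frac{\log(2/\delta)}{n}} .
\end{equation}
Here the expectation refers only to the choice of the output among the iterates.
\end{theorem}

\begin{remark}
Theorem~3.3 of \citet{caogu} asserts this bound for $\delta\le e^{-1}$ and a small absolute constant $\kappa$, with the last two terms written as $\cO(LR/\sqrt n+\sqrt{\log(1/\delta)/n})$, for all widths above $\tilde\cO(\poly(R,L))\cdot n^7\log(1/\delta)$. Condition \eqref{eq:width} holds for all widths above $\tilde\cO(L^{14}(1+R)^8n^4)$, so Theorem~\ref{thm:main} implies their theorem. As in their proof, the probability is over the initialization and the sample. Our width does not involve $\delta$ because \eqref{eq:main} is trivial when $\log(2/\delta)\ge n$.
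\end{remark}

\section{Proof of Main Theory}\label{sec:proof}

The proof consists of three lemmas, which are proved in Appendix~\ref{sec:lemmas}. They share one integer parameter $s\ge1$, the number of activation flips that we allow in each layer. Put
\begin{equation}\label{eq:parameters}
k=\lceil s\log m\rceil,\qquad \alpha=8\sqrt{k/m},\qquad \omega=\frac{(s/m)^{3/2}}{1000L},
\qquad\text{and assume}\quad m\ge 3,\quad\alpha\le\frac1{5L}.
\end{equation}
In particular $s\le k\le m$. In the first two lemmas and their proofs, $\xb$ is a fixed unit vector, $\Wb$ stands for the initialization $\Wb^{(1)}$, and $\zb_l,\hb_l,\Db_l$ are computed from $\Wb$ and $\xb$.

The first lemma supplies the adapted norms. It is the only place where the randomness of the weights is used.

\begin{lemma}\label{lem:norms}
Let $\|\cdot\|_{(0)}$ be the Euclidean norm on the line $\RR\xb$. With probability at least $1-15L^2e^{-s}$, there are norms $\|\cdot\|_{(1)},\ldots,\|\cdot\|_{(L-1)}$ on $\RR^m$ such that the following hold for all $l\in[L-1]$, all $S\subseteq[m]$ with $|S|=s$, and all $\vb$ in the domain of the relevant norm:
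\begin{enumerate}[label=(\roman*),leftmargin=*]
\item\label{it:compare} $\|\vb\|_2\le\|\vb\|_{(l)}\le(12/\alpha)\|\vb\|_2$, and $\|\vb\|_{(l)}=\|\vb\|_2$ if $\vb$ is $s$-sparse.
\item\label{it:layer} $\|\Db_l\Wb_l\vb\|_{(l)}\le(1+\alpha)\|\vb\|_{(l-1)}$.
\item\label{it:rows} $\|(\Wb_l\vb)_S\|_2\le\alpha\|\vb\|_{(l-1)}$ and $|\Wb_L\vb|\le\alpha\|\vb\|_{(L-1)}$.
\item\label{it:forward} $\|\hb_l\|_2\le2$ and $\|(\zb_l)_S\|_2>50L\omega$.
\end{enumerate}
\end{lemma}

A perturbation pays a factor $12/\alpha$ when it enters an adapted norm, passes through the layers almost for free, and gains a factor $\alpha$ at the output. This leads to the second lemma.

\begin{lemma}\label{lem:gradient}
On the event of Lemma~\ref{lem:norms}, for all $\Wb'\in\cB(\Wb,\omega)$ and $l\in[L]$,
\[
\|\nabla_{\Wb_l}f_{\Wb'}(\xb)\|_F\le60\sqrt m,\qquad
\|\nabla_{\Wb_l}f_{\Wb'}(\xb)-\nabla_{\Wb_l}f_{\Wb}(\xb)\|_F\le120L\alpha\sqrt m .
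\]
\end{lemma}

With stable gradients, the regret analysis of online gradient descent bounds the cumulative loss.

\begin{lemma}\label{lem:regret}
Suppose that the bounds of Lemma~\ref{lem:gradient} hold for each of $\xb_1,\ldots,\xb_n$, that $R\sqrt{n/m}\le\omega$, and that $360L^2\alpha R\sqrt n\le1$. Then, for $\eta$ as in Theorem~\ref{thm:main} and every $f\in\cF(\Wb^{(1)},R)$,
\[
\sum_{i=1}^nL_i(\Wb^{(i)})\le e\sum_{i=1}^n\ell[y_if(\xb_i)]+\frac{LR\sqrt n}{\kappa}.
\]
\end{lemma}

It remains to choose $s$ and to apply the online-to-batch conversion of \citet{cesa}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\log(2/\delta)\le n$. Set $\rho=(1+R)\sqrt n$ and $s=\lceil100(L\rho m)^{2/3}\rceil$. Then $\omega\ge\rho/\sqrt m$ and $\alpha^2=\cO((L\rho)^{2/3}m^{-1/3}\log m)$, so that
\[
(L^2\alpha\rho)^6=\cO\big(L^{14}\rho^8\,m^{-1}\log^3m\big).
\]
For $C$ large enough, \eqref{eq:width} therefore gives $360L^2\alpha\rho\le1$. This verifies the numerical conditions in \eqref{eq:parameters} and in Lemma~\ref{lem:regret}. Moreover $m\ge L\rho^2$, so $s\ge100Ln$.

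Condition on the sample and apply Lemma~\ref{lem:norms} to each $\xb_i$. The total failure probability is at most $15nL^2e^{-100Ln}\le e^{-n}\le\delta/2$. Outside this event Lemmas~\ref{lem:gradient} and~\ref{lem:regret} apply. Let $\xi_i=\ind\{y_if_{\Wb^{(i)}}(\xb_i)<0\}$. Since $\xi_i\le L_i(\Wb^{(i)})/\log2$ and $e/\log2<4$, we get
\begin{equation}\label{eq:mistakes}
\frac1n\sum_{i=1}^n\xi_i\le\frac4n\sum_{i=1}^n\ell[y_if(\xb_i)]+\frac{2LR}{\kappa\sqrt n}
\qquad\text{for all }f\in\cF(\Wb^{(1)},R).
\end{equation}
Given the initialization and the first $i-1$ examples, $\xi_i$ is a Bernoulli variable with mean $L_\cD^{0-1}(\Wb^{(i)})$. By the martingale form of Hoeffding's inequality (Fact~\ref{fact:hoeffding}), with probability at least $1-\delta/2$,
\[
\EE\big[L_\cD^{0-1}(\hat\Wb)\big]=\frac1n\sum_{i=1}^nL_\cD^{0-1}(\Wb^{(i)})
\le\frac1n\sum_{i=1}^n\xi_i+\sqrt{\frac{\log(2/\delta)}n}.
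\]
Together with \eqref{eq:mistakes}, this proves \eqref{eq:main}.
\end{proof}

\section{Conclusions and Future Work}

We have given a self-contained proof of the NTRF generalization bound for deep ReLU networks. In norms adapted to the initialization, the polynomial dependence on depth follows from a plain induction over the layers. We have not tried to optimize the exponents in \eqref{eq:width}. It would be interesting to construct similar norms for convolutional and recurrent networks, where shared weights remove some of the independence that we use.

\appendix

\section{Comparison with Recent Results}\label{sec:comparison}

\subsection{Comparison with Cao and Gu (2019) and Allen-Zhu et al.\ (2019)}

The overall plan, from near-linearity to a cumulative loss bound to online-to-batch conversion, is that of \citet{caogu}. The difference lies in the first step. Their proof imports six results from \citet{als}: bounds at initialization on the hidden outputs and on the backward vectors, a forward perturbation bound that counts activation flips, a bound on perturbed intermediate products, a backward perturbation bound, and an expansion of the difference of two hidden outputs. Further lemmas then adapt these results to their setting. Lemmas~\ref{lem:norms} and~\ref{lem:gradient} take the place of all of this, including the proofs of the imported results. Each of our probabilistic estimates concerns a single Gaussian matrix, and one inequality, \eqref{eq:onelayer}, controls both the forward pass and the gradient.

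We retain several ideas from \citet{als}, some of which also appear in \citet{zou}. These are cutting a vector into coordinate blocks, taking a union bound over sparse supports, limiting flips through the scarcity of small pre-activations, and writing a ReLU increment with a diagonal matrix. The sign symmetry that decouples the activations from the weights is also known; see \citet{als} and \citet{hanin}.

Changing the norm so that a bound on products becomes a bound on single factors is a classical device \citep{rota}, and the norms \eqref{eq:atomic} are atomic norms in the sense of \citet{chandra}. Unions of subspaces have been followed through ReLU layers in work on generative priors, for example by \citet{heckel}. To our knowledge, the construction in Lemma~\ref{lem:norms} and its use for gradient stability are new.

\subsection{Comparison with Chen et al.\ (2021) and Ji et al.\ (2021)}

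\citet{chen} observed that a constant linearization error is enough for learning. Their SGD theorem has polylogarithmic width and a faster rate, with a step size that depends on the optimal NTRF loss and with the factor $24$ in place of $4$. We do not claim to improve on that result. Its proof calls on Lemmas~4.1 and~B.3 of \citet{caogu}, and hence on the estimates listed above. For shallow networks, \citet{jlt} combined losses linearized at the current iterate with the inequality $\ell(z-t)\le e^t\ell(z)$ for $t\ge0$. Our Lemma~\ref{lem:regret} follows them, and the improvement from $n^7$ to $n^4$ is due to this borrowed idea.

\section{Proofs of Technical Lemmas in Section~\ref{sec:proof}}\label{sec:lemmas}

We use two standard concentration inequalities.

\begin{fact}[\citealp{hoeffding,azuma}]\label{fact:hoeffding}
Let $\xi_1,\ldots,\xi_n\in\{0,1\}$ be adapted to a filtration, and let $p_i$ be the conditional mean of $\xi_i$ given the past. For $t\ge0$, each of the events $\sum_i(\xi_i-p_i)\ge t$ and $\sum_i(\xi_i-p_i)\le-t$ has probability at most $e^{-2t^2/n}$.
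\end{fact}

\begin{fact}[{\citealp[Corollary~5.35]{vershynin}}]\label{fact:gaussian}
Let $\Gb\in\RR^{a\times b}$ have independent $N(0,1)$ entries, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$, every unit vector $\vb\in\RR^b$ satisfies $\big|\|\Gb\vb\|_2-\sqrt a\big|\le\sqrt b+t$.
\end{fact}

By rotation invariance, Fact~\ref{fact:gaussian} also holds for any number of columns, provided that $\vb$ ranges over the unit vectors of a fixed subspace of dimension at most $b$.

\subsection{Proof of Lemma~\ref{lem:norms}}

The idea is to follow a family of low-dimensional subspaces through the network, adding coordinate subspaces at every layer. The norm of a vector is the cost of assembling it from these subspaces.

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
\textbf{Construction.} Partition $[m]$ into at most $2m/k$ blocks of size at most $k$. Let $\cS$ consist of these blocks and of all $s$-element subsets of $[m]$. Then $|\cS|\le m+m^s\le2e^k$. Write $\RR^S$ for the subspace of vectors supported on $S$, and define
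\[
\cV_0=\{\RR\xb\},\qquad
\cV_l=\{\Db_l\Wb_lV:V\in\cV_{l-1}\}\cup\{\RR^S:S\in\cS\}\quad(l\in[L-1]).
\]
The family $\cV_l$ depends only on $\Wb_1,\ldots,\Wb_l$. It has at most $2Le^k$ members, each of dimension at most $k$, and one of them contains $\hb_l$. Set
\begin{equation}\label{eq:atomic}
\|\vb\|_{(l)}=\inf\Big\{\sum_j\|\vb_j\|_2:\ \vb=\sum_j\vb_j\text{ is a finite sum, and each }\vb_j\text{ lies in a member of }\cV_l\Big\}.
\end{equation}
This function is homogeneous and subadditive. It is at least $\|\vb\|_2$, with equality on every member of $\cV_l$, and in particular on $s$-sparse vectors. Splitting $\vb$ into blocks and using Cauchy--Schwarz gives $\|\vb\|_{(l)}\le\sqrt{2m/k}\,\|\vb\|_2\le(12/\alpha)\|\vb\|_2$. So it is a norm, and \ref{it:compare} holds.

\smallskip\noindent\textbf{Reduction to subspaces.} We will show that for all $l\in[L-1]$ and $|S|=s$,
\begin{align}
(1-\alpha)\|\vb\|_2\le\|\Db_l\Wb_l\vb\|_2&\le(1+\alpha)\|\vb\|_2&&\text{for }\vb\in V\in\cV_{l-1},\label{eq:isometry}\\
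\|(\Wb_l\vb)_S\|_2&\le\alpha\|\vb\|_2&&\text{for }\vb\in V\in\cV_{l-1},\label{eq:fewrows}\\
|\Wb_L\vb|&\le\alpha\|\vb\|_2&&\text{for }\vb\in V\in\cV_{L-1},\label{eq:lastrow}\\
\|(\zb_l)_S\|_2&>(s/m)^{3/2}/20=50L\omega.\label{eq:smallball}
\end{align}
These imply the lemma. Indeed, $\Db_l\Wb_l$ maps members of $\cV_{l-1}$ to members of $\cV_l$, so applying \eqref{eq:isometry}--\eqref{eq:lastrow} to each term of a decomposition in \eqref{eq:atomic} gives \ref{it:layer} and \ref{it:rows}. Also, \eqref{eq:isometry} for the first $l$ layers gives $1/2\le(1-\alpha)^l\le\|\hb_l\|_2\le(1+\alpha)^l\le2$, which with \eqref{eq:smallball} gives \ref{it:forward}.

Fix $l\in[L]$ and condition on $\Wb_1,\ldots,\Wb_{l-1}$, assuming that the estimates hold for these layers. Then $\cV_{l-1}$ and $\hb_{l-1}$ are fixed, and $\|\hb_{l-1}\|_2\ge1/2$. We bound the probability that an estimate for $\Wb_l$ fails. Fact~\ref{fact:gaussian} is always used with $b=k$ and $t=3\sqrt k$.

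\smallskip\noindent\textbf{Proof of \eqref{eq:isometry}.} Let $\wb_1,\ldots,\wb_m$ be the rows of $\Wb_l$. Then
\[
\|\Db_l\Wb_l\vb\|_2^2=\sum_{j=1}^m\ind\{\la\wb_j,\hb_{l-1}\ra>0\}\,\la\wb_j,\vb\ra^2 .
\]
Multiply the rows by independent uniform signs. This preserves the law of $\Wb_l$ and leaves the squares unchanged, while the indicators become fair coins independent of each other and of the original rows. Hence, jointly in $\vb$, $\|\Db_l\Wb_l\vb\|_2$ has the law of $\sqrt{2/m}\,\|\Gb\vb\|_2$, where $N\sim\mathrm{Bin}(m,1/2)$ and, given $N$, the matrix $\Gb$ is standard Gaussian with $N$ rows. By Fact~\ref{fact:hoeffding}, except with probability $2e^{-2k}$ we have $|\sqrt{2N/m}-1|\le|2N/m-1|\le2\sqrt{k/m}$. Applying Fact~\ref{fact:gaussian} to each $V\in\cV_{l-1}$ then gives, for unit $\vb\in V$,
\[
\big|\sqrt{2/m}\,\|\Gb\vb\|_2-1\big|\le(2+4\sqrt2)\sqrt{k/m}\le\alpha .
\]

\noindent\textbf{Proof of \eqref{eq:fewrows} and \eqref{eq:lastrow}.} For each $V$ and $S$, the matrix in question has at most $k$ rows, and i.i.d.\ centered Gaussian entries of variance at most $2/m$. By Fact~\ref{fact:gaussian}, its norm on $V$ is at most $5\sqrt k\cdot\sqrt{2/m}\le\alpha$.

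\smallskip\noindent\textbf{Proof of \eqref{eq:smallball}.} We have $\zb_l=\sqrt{2/m}\,\|\hb_{l-1}\|_2\,\gb$ for a standard Gaussian vector $\gb$. Let $\theta=s/(14m)$. Since $\EE\exp(-g_j^2/(2\theta^2))=\theta/\sqrt{1+\theta^2}\le\theta$, Markov's inequality gives $\PP(\|\gb_S\|_2\le\theta\sqrt s)\le(\sqrt e\,\theta)^s$. There are at most $(em/s)^s$ sets $S$. So, except with probability $(e^{3/2}/14)^s\le e^{-s}$, all of them satisfy $\|(\zb_l)_S\|_2>\theta\sqrt{s/(2m)}\ge(s/m)^{3/2}/20$.

\smallskip
For layer $l$ we have used Fact~\ref{fact:gaussian} at most $|\cV_{l-1}|(1+|\cS|)\le6Le^{2k}$ times. The conditional failure probability is therefore at most
\[
6Le^{2k}\cdot2e^{-9k/2}+2e^{-2k}+e^{-s}\le15Le^{-s}.
\]
Summing over $l\in[L]$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gradient}}

This proof is deterministic, and \ref{it:compare}--\ref{it:forward} refer to Lemma~\ref{lem:norms}.

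\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Let $\bDelta_l=\Wb_l'-\Wb_l$, and let $\zb_l',\hb_l',\Db_l'$ be computed from $\Wb'$ and $\xb$. By \eqref{eq:parameters} we have $48L\omega\le s/m\le\alpha^2$ and $(1+3\alpha)^L\le e^{3/5}\le2$.

\smallskip\noindent\textbf{One layer.} Let $\Eb$ be a diagonal matrix with entries in $[0,1]$ that differs from $\Db_l$ in at most $s$ places. Then $(\Eb-\Db_l)\Wb_l\vb$ is $s$-sparse, so \ref{it:compare} and \ref{it:rows} give
\begin{equation}\label{eq:onelayer}
\|(\Eb\Wb_l'-\Db_l\Wb_l)\vb\|_{(l)}
\le\|(\Eb-\Db_l)\Wb_l\vb\|_2+\frac{12}\alpha\|\Eb\bDelta_l\vb\|_2
\le\Big(\alpha+\frac{12\omega}{\alpha}\Big)\|\vb\|_{(l-1)}
\le2\alpha\|\vb\|_{(l-1)}.
\end{equation}

\noindent\textbf{The forward pass.} Let $\ub_l=\hb_l'-\hb_l$, and say that unit $j$ of layer $l$ \textit{flips} if $z_{l,j}z_{l,j}'\le0$. We show by induction that fewer than $s$ units of layer $l$ flip, and that
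\begin{equation}\label{eq:induction}
\|\ub_l\|_{(l)}\le l(1+3\alpha)^l\cdot\frac{24\omega}\alpha\le\frac{48L\omega}\alpha\le\alpha .
\end{equation}
Only the first inequality needs proof, and $\ub_0=\mathbf 0$. Suppose that \eqref{eq:induction} holds for $l-1$. We have
\[
\zb_l'-\zb_l=\Wb_l'\ub_{l-1}+\bDelta_l\hb_{l-1}.
\]
If all units in a set $S$ of size $s$ flipped, then by \ref{it:rows},
\[
\|(\zb_l)_S\|_2\le\|(\zb_l'-\zb_l)_S\|_2\le(\alpha+\omega)\|\ub_{l-1}\|_{(l-1)}+2\omega\le48L\omega+3\omega\le50L\omega,
\]
contradicting \ref{it:forward}. So fewer than $s$ units flip. Since $\sigma$ is non-decreasing and $1$-Lipschitz, we can write $\ub_l=\Eb(\zb_l'-\zb_l)$, where $\Eb$ is diagonal with entries in $[0,1]$ and agrees with $\Db_l$ at the units that do not flip. By \eqref{eq:onelayer}, \ref{it:layer} and \ref{it:compare},
\[
\|\ub_l\|_{(l)}\le\|\Eb\Wb_l'\ub_{l-1}\|_{(l)}+\|\Eb\bDelta_l\hb_{l-1}\|_{(l)}
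\le(1+3\alpha)\|\ub_{l-1}\|_{(l-1)}+\frac{24\omega}\alpha .
\]
This completes the induction. In particular, $\Db_l'$ differs from $\Db_l$ in fewer than $s$ places, so \eqref{eq:onelayer} applies with $\Eb=\Db_l'$.

\smallskip\noindent\textbf{The gradient.} For $l=L$, both claims follow from $\|\hb_{L-1}\|_2\le2$ and $\|\ub_{L-1}\|_2\le\alpha$. For $l<L$, formula \eqref{eq:gradient} expresses the functional $\Ub\mapsto m^{-1/2}\la\nabla_{\Wb_l}f_\Wb(\xb),\Ub\ra$ as a composition of at most $L$ linear maps. Use the Frobenius norm for $\Ub$, the adapted norms on the hidden layers, and the absolute value at the output. The operator norms of these maps, and of their changes when $\Wb$ is replaced by $\Wb'$, are bounded as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Map & Norm at most & Change at most\\
\hline
$\Ub\mapsto\Db_l\Ub\hb_{l-1}$ & $24/\alpha$ & $14$\\
$\Db_j\Wb_j$, for $l<j<L$ & $1+\alpha$ & $2\alpha$\\
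$\Wb_L$ & $\alpha$ & $\omega$\\
\hline
\end{tabular}
\end{center}
The norm bounds come from \ref{it:compare}--\ref{it:forward}. The change in the second row is \eqref{eq:onelayer}, and that in the third follows from $|\bDelta_L\vb|\le\omega\|\vb\|_2$. For the first row, $(\Db_l'-\Db_l)\Ub\hb_{l-1}$ is $s$-sparse, so
\[
\|\Db_l'\Ub\hb_{l-1}'-\Db_l\Ub\hb_{l-1}\|_{(l)}
\le\|(\Db_l'-\Db_l)\Ub\hb_{l-1}\|_2+\frac{12}\alpha\|\Db_l'\Ub\ub_{l-1}\|_2\le(2+12)\|\Ub\|_F .
\]
The product of the norm bounds is at most $24(1+\alpha)^L\le30$, and in every row the change is at most $2\alpha$ times the norm bound. Hence the composition at $\Wb'$ has norm at most $30(1+2\alpha)^L\le60$, and it differs from the composition at $\Wb$ by at most $30[(1+2\alpha)^L-1]\le120L\alpha$. Multiplying by $\sqrt m$ gives the two claims.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regret}}

We view SGD as online gradient descent \citep{zinkevich} on convex losses, obtained by linearizing the network at the current iterate.

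\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $r=R\sqrt{n/m}\le\omega$. A step taken from a point of $\cB(\Wb^{(1)},r)$ moves each layer by at most $60\sqrt m\,\eta\le r/n$, because $|\ell'|\le1$. By induction, all iterates lie in this ball. So does the point $\Wb^*\in\cB(\Wb^{(1)},Rm^{-1/2})$ that defines $f$. Put
\[
T_i(\Wb)=f_{\Wb^{(i)}}(\xb_i)+\la\nabla f_{\Wb^{(i)}}(\xb_i),\Wb-\Wb^{(i)}\ra,\qquad
\phi_i(\Wb)=\ell[y_iT_i(\Wb)].
\]

We first compare $T_i(\Wb^*)$ with $f(\xb_i)$. Along the segment $\Wb(t)=(1-t)\Wb^{(1)}+t\Wb^{(i)}$, each pre-activation $z(t)$ is Lipschitz, and $dz/dt=0$ almost everywhere on $\{z=0\}$. The chain rule with $\sigma'(0)=0$ is therefore valid for almost every $t\in[0,1]$, and
\begin{align*}
T_i(\Wb^*)-f(\xb_i)&=\int_0^1\la\nabla f_{\Wb(t)}(\xb_i)-\nabla f_{\Wb^{(1)}}(\xb_i),\Wb^{(i)}-\Wb^{(1)}\ra\,dt\\
&\quad+\la\nabla f_{\Wb^{(i)}}(\xb_i)-\nabla f_{\Wb^{(1)}}(\xb_i),\Wb^*-\Wb^{(i)}\ra .
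\end{align*}
By Lemma~\ref{lem:gradient}, this is at most $120L\alpha\sqrt m\,(Lr+2Lr)=360L^2\alpha R\sqrt n\le1$ in absolute value. The loss $\ell$ is decreasing, and Bernoulli's inequality $1+eu\le(1+u)^e$ with $u=e^{-z}$ gives $\ell(z-1)\le e\,\ell(z)$. Hence
\begin{equation}\label{eq:comparator}
\phi_i(\Wb^*)\le e\,\ell[y_if(\xb_i)].
\end{equation}

Next, $\phi_i$ is convex, and it has the same value and gradient at $\Wb^{(i)}$ as $L_i$. Thus
\begin{align*}
L_i(\Wb^{(i)})-\phi_i(\Wb^*)&\le\la\nabla L_i(\Wb^{(i)}),\Wb^{(i)}-\Wb^*\ra\\
&=\frac{\|\Wb^{(i)}-\Wb^*\|_F^2-\|\Wb^{(i+1)}-\Wb^*\|_F^2}{2\eta}+\frac\eta2\|\nabla L_i(\Wb^{(i)})\|_F^2 .
\end{align*}
Sum over $i$, using $\|\Wb^{(1)}-\Wb^*\|_F^2\le LR^2/m$ and $\|\nabla L_i(\Wb^{(i)})\|_F^2\le3600Lm$. Since $\kappa\le1/60$,
\[
\sum_{i=1}^n\big[L_i(\Wb^{(i)})-\phi_i(\Wb^*)\big]\le\Big(\frac1{2\kappa}+1800\kappa\Big)LR\sqrt n\le\frac{LR\sqrt n}\kappa .
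\]
The lemma now follows from \eqref{eq:comparator}.
\end{proof}

\end{document}
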